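# Three Layers and Logarithmically Many Filters: The Size of Energy-Preserving Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiatowski and Bölcskei showed that the wavelets in Mallat's scattering network can be replaced by arbitrary semi-discrete frames. We ask how much this freedom reduces the number of filters that a network of fixed depth needs in order to retain a fraction $\theta$ of the energy of every signal of bandwidth $R$ on $\mathbb R^d$. The classical frames need at least order $R^d$ filters. For arbitrary frames we prove a threshold law. Each depth $N$ has a critical fraction $\theta_N$, below which $O(\log R)$ filters suffice and above which order $R^d$ is necessary. We show that $\theta_1=\pi/4$, $\theta_2\ge0.994$, and $\theta_3=1$. Thus three layers, with a frame chosen at each node, retain any prescribed fraction $\theta<1$ at logarithmic size. The order $\log R$ is optimal for one layer. For $\theta>\pi/4$ it is also optimal for two layers, and optimal up to the power of the logarithm for three.

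## I. Introduction

A feature extractor should be insensitive to translations without discarding the signal. Scattering networks [1], [3] obtain the first property by averaging. They address the second by alternating convolutions with the modulus, which moves energy to the low frequencies that survive the average.

Wiatowski and Bölcskei [2] extended this construction from wavelets to general semi-discrete frames. Their guarantees for band-limited signals are the same for every normalized frame, which leaves open what a good choice of frames can achieve.

Later work took the retained energy as the measure of quality [4]–[8]. With infinitely many layers, every Parseval frame with a low-pass output filter retains all of it [9]. Networks in use are finite and typically have two or three layers. The design problem at fixed depth was studied in [5] for Weyl–Heisenberg and wavelet filters. Here we optimize over all filters.

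*Contributions.* We show that, up to a factor $\log R$ in size, the worst band-limited signal is no harder than Gaussian white noise. This gives a threshold between logarithmic and polynomial size at each depth. We then show that three layers can extract almost all the energy of white noise. Consequently, the depth of a logarithmic-size network need not grow with either the bandwidth or the accuracy. Finally, we use additive combinatorics to prove lower bounds valid for every choice of filters.

*Notation and preparatory material.* We write $e(t)=e^{2\pi it}$ and $\hat f(\omega)=\int f(x)e(-\langle\omega,x\rangle)\,dx$. Translation by $t$ is $T_t$, and $B_R$ is the open ball of radius $R$ about the origin. The space $H_R$ consists of the $f\in L^2(\mathbb R^d)$ with $\operatorname{supp}\hat f\subseteq B_R$. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries its probability measure, and $P_R$ is the space of trigonometric polynomials with spectrum in $B_R$. The norm $|||\cdot|||$ of a family is the $\ell^2$-norm of the norms of its members. Complex Gaussians are centered and circularly symmetric, and standard ones have $\mathbb E|g|^2=1$. Constants $c,C>0$ never depend on $R$.

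## II. The frame-based feature extractor

In [2], layer $n$ is given by an output atom $\phi_n$ and atoms $\psi_{\lambda_n}$, all in $L^1\cap L^2$, which form a semi-discrete frame with upper bound at most one. The features of $f$ are the functions

$$\big|\cdots\big||f*\psi_{\lambda_1}|*\psi_{\lambda_2}\big|\cdots*\psi_{\lambda_n}\big|*\phi_{n+1},\qquad n\ge0 .$$

The feature map commutes with translations and is nonexpansive. The deformation bound on $H_R$ in [2] follows from nonexpansiveness. We are interested in the complementary lower bound

$$|||\Phi(f)|||^2\ge\theta\|f\|_2^2\qquad\text{for all }f\in H_R. \tag{1}$$

## III. Finite networks and critical fractions

**Definition 1.** A *network* is a finite tree with root $o$, an output atom $\phi_q$ at each node $q$, and an atom $\psi_q$ at each node $q\ne o$. The atoms lie in $L^1\cap L^2$, may be zero, and satisfy

$$|\hat\phi_q|^2+\sum_{q'\text{ child of }q}|\hat\psi_{q'}|^2\le1,\qquad \operatorname{supp}\hat\phi_q\subseteq B_1 . \tag{2}$$

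Set $U[o]f=f$ and $U[q']f=|U[q]f*\psi_{q'}|$ for each child $q'$ of $q$. The feature map is $\Phi(f)=(U[q]f*\phi_q)_q$. The *size* is the number of non-root nodes, and the *depth* is the height of the tree. The network is *layered* if all nodes on the same level have the same output atom and the same list of child atoms.

By (2), the map from the signals on one level to the outputs of that level and the signals on the next level is nonexpansive. Hence $\Phi$ is nonexpansive, and the deformation bound of [2] applies to it.

The support condition fixes the unit of length. It gives $|||\Phi(T_tf)-\Phi(f)|||\le2\pi|t|\|f\|_2$. Without it, (1) could be met by outputting $f$ itself. Every finite subtree of a network from [2] with such output atoms satisfies Definition 1.

**Definition 2.** For $0<\theta<1$, let $n_N(R,\theta)$ be the smallest size of a network of depth at most $N$ that satisfies (1).

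We use two variants of Definition 1.

- A *periodic network* acts on $L^2(\mathbb T^d)$ through Fourier multipliers $m_q$ on $\mathbb Z^d$. Its outputs are $c_q\int U[q]F$.
- A *sequence network* acts on square-integrable stationary random sequences through Borel multipliers $m_q$ on $\mathbb T$. Its outputs are $c_q\,\mathbb E\,U[q]X$, as in the expected scattering transform of [1].

In both cases (2) is replaced by $|c_q|^2\mathbf 1_{\{0\}}+\sum_{q'}|m_{q'}|^2\le1$. These networks are also nonexpansive.

**Definition 3.** The *critical fraction* $\theta_N$ is the supremum of $|||\Phi(|Z|)|||^2$ over all stationary complex Gaussian sequences $Z$ of variance one and all sequence networks $\Phi$ of depth at most $N-1$.

## IV. Main result

**Theorem 1.** *Fix $d,N\ge1$ and $0<\theta<1$. The following hold for all sufficiently large $R$.*

1. *If $\theta<\theta_N$, then $n_N(R,\theta)\le C\log R$.*
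2. *If $\theta>\theta_N$, then $cR^d\le n_N(R,\theta)\le CR^d$.*
3. *The critical fractions satisfy*
$$\theta_1=\pi/4,\qquad \theta_2\ge0.994,\qquad \theta_N=1\quad(N\ge3).$$
4. *We have $n_1(R,\theta)\ge c\log R$. If $\theta>\pi/4$, then*
$$n_2(R,\theta)\ge c\log R,\qquad n_3(R,\theta)\ge(\log R)^c .$$

For example, retaining 99% of the energy takes exactly order $R^d$ filters with one layer, and exactly order $\log R$ with two.

The construction behind part 1 uses different frames at different nodes of a level. In the architecture of [2], where each level shares one frame, logarithmic size is still attainable at a depth independent of $R$.

**Theorem 2.** *For every $\theta<1$ there is $N(\theta)$ such that, for large $R$, a layered network of depth $N(\theta)$ and size $O(\log R)$ satisfies (1). It is a finite part of a network built from semi-discrete Parseval frames. For $\theta\le0.9$ one can take $N(\theta)=2$.*

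The proofs are in Appendices A–E. The first layer uses random filters to turn every input into a collection of pure tones and signals that resemble white noise. The later layers change the phases of the Fourier coefficients of an envelope so that its modulus becomes almost constant. This is a higher-order form of Armstrong's conversion of amplitude modulation into phase modulation [15]. It can be made almost lossless whenever the distribution of energy over polynomial degrees is infinitely divisible. The envelope after one layer lacks this property, but a suitable second layer creates it.

The constants in these constructions are very large. We do not determine whether $\theta_2=1$ or the exact order of $n_3$, and we do not claim that $\log R$ is optimal for $N\ge4$. Also, (1) concerns energy only and does not assert that the features determine the signal.

## V. Relation to earlier results

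Gabor, wavelet, curvelet, and shearlet frames generated by fixed smooth windows have atoms with $\|\psi\|_1\le L$ for some $L\ge1$. Such frames give no saving at fixed depth. Indeed, a normalized Fejér kernel $F\in P_R$ has $\|F\|_2=1$ and $\|F\|_1\le CR^{-d/2}$. Each of its outputs is at most $CL^NR^{-d/2}$. By Proposition 1(a) below, (1) forces at least $c\theta L^{-2N}R^d$ nodes. General frames therefore reduce the size exponentially.

The results of [4], [6]–[9] concern convergence and decay of the energy as the depth increases. In [5], any accuracy is reached at a prescribed depth by narrowing the filters, and the resulting number of nodes is estimated, partly heuristically. I am not aware of earlier published size bounds that are optimal over all filters.

The closest precedent for Lemma 1 is due to Cherapanamjeri and Nelson [10]. They prove uniform Gaussian behavior for $O(\log^5M)$ randomized Hadamard transforms in dimension $M$, with a logarithmic lower bound for that ensemble. We follow their decomposition by coefficient size. Gaussian smoothing and summation by parts reduce the cost to one logarithm in our setting.

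Appendix A is a nonlinear version of de Leeuw's transference [16]. Lemma 3 adapts the classical proof that log-convex sequences are infinitely divisible [13]. The lower bounds use box counting [14] and the theorem of Kelley and Meka [12].

## Appendix A. Reduction to the torus

A periodic network *retains $\theta$ on $P_R$* if it satisfies the analogue of (1) there.

**Proposition 1.**

*(a) If a network satisfies (1), then the periodic network with $m_q=\hat\psi_q|_{\mathbb Z^d}$ and $c_q=\hat\phi_q(0)$ retains $\theta$ on $P_R$.*

*(b) Suppose that a periodic network of depth $N$ and size $n$, with $c_o=0$, retains $\theta'>\theta$ on $P_{R+2\sqrt d}$. Then a network of depth $N$ and size at most $C(d,N,\theta'-\theta)\,n$ satisfies (1). Its atoms have Fourier transforms in $C_c^\infty$, and it is layered if the periodic network is.*

*Proof.* (a) Choose $w\ge0$ with $\|w\|_2=1$ and $\hat w\in C_c^\infty$, and put $w_L=L^{-d/2}w(\cdot/L)$. For continuous periodic $V$ and $\psi\in L^1$, we have $\|w_LV\|_2\to\|V\|_{L^2(\mathbb T^d)}$ as $L\to\infty$, and

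$$\|(w_LV)*\psi-w_L(V*\psi)\|_2\le\|V\|_\infty\int|\psi(t)|\,\|T_tw_L-w_L\|_2\,dt\to0 .$$

Apply (1) to $w_LF$, with $F\in P_R$, and pass to the limit node by node.

(b) Let $\delta$ be small, with $1/\delta$ an integer. Since the layers are nonexpansive and commute with translations, each level satisfies $\sum_q\|\nabla U[q]F\|_2^2\le\|\nabla F\|_2^2$. We may therefore set the multipliers to zero outside a large ball, changing the output on $P_{R+2\sqrt d}$ by at most $\delta\|F\|_2$.

Fix $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1=\chi(0)$. Define a network $\Phi'$ by

$$\hat\psi_q=\sum_\xi m_q(\xi)\chi(\cdot-\xi),\qquad \hat\phi_q=c_q\chi .$$

Let $\mathcal Zg=(g(j+\cdot)|_{[0,1)^d})_{j\in\mathbb Z^d}$. This map is unitary onto $\ell^2(\mathbb Z^d;L^2(\mathbb T^d))$ and commutes with the modulus. For $\eta\in[-\frac12,\frac12)^d$, Poisson summation gives

$$\sum_jg(j+x)e(-\langle\eta,j\rangle)=e(\langle\eta,x\rangle)\sum_\xi\hat g(\eta+\xi)e(\langle\xi,x\rangle). \tag{3}$$

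In this representation, the filters at a node act as $\chi(\eta)E_\eta WE_\eta^{-1}$. Here $W$ is the periodic filter bank, including its output, and $E_\eta$ is multiplication by $e(\langle\eta,x\rangle)$. This operator differs from $W$ by at most $C|\eta|$. The error on an input $g$ is thus at most $C\Delta(g)$, where, with $e_i$ the unit vectors,

$$\Delta(g)^2=\sum_{i=1}^d\|g-T_{e_i}g\|_2^2\asymp\int\operatorname{dist}(\omega,\mathbb Z^d)^2|\hat g(\omega)|^2d\omega .$$

The sum of $\Delta^2$ over a level does not increase with the level. Hence $\mathcal Z\Phi'(f)$ is within $C\Delta(f)$ of the periodic network applied to each component of $\mathcal Zf$.

Suppose that $f\in H_{R+\sqrt d}$ has spectrum in $\mathbb Z^d+[-\delta,\delta]^d$. Dropping $E_\eta$ in (3) shows that $\mathcal Zf$ is within $C\delta\|f\|_2$ of a sequence in $P_{R+2\sqrt d}$. Therefore

$$|||\Phi'(f)|||\ge(\sqrt{\theta'}-C\delta)\|f\|_2 .$$

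Finally, take smooth periodic $w_b$, for $b\in\delta\mathbb Z^d\cap[0,1)^d$, supported in $b+\mathbb Z^d+[-\delta,\delta]^d$ and with $\sum_bw_b^2=1$. Join $\delta^{-d}$ copies of $\Phi'$ at the root. In copy $b$, replace the first-layer transforms by $w_b\hat\psi_q(\cdot-b)$. That copy outputs $\Phi'(f_b)$, where $\hat f_b=(w_b\hat f)(\cdot+b)$. Since $\sum_b\|f_b\|_2^2=\|f\|_2^2$, the claim follows for small $\delta$. ∎

## Appendix B. One layer whitens every signal

A *tone* is a function $c\,e(\langle\xi,x\rangle)$, where $c=0$ is allowed. A nonzero $v\in L^2(\mathbb T^d)$ is *$(D,\varepsilon)$-white along $t$* if, for uniform $x$, the vector $(v(x+jt))_{0\le j<D}/\|v\|_2$ can be coupled within $L^2$-distance $\varepsilon$ to a standard Gaussian vector $\zeta\in\mathbb C^D$. We write $m[F]$ for the multiplier $m$ applied to $F$.

**Proposition 2.** *Fix $D$ and $\varepsilon>0$. For large $R$ there are at most $C\log R$ multipliers $m_\lambda$, with $\sum_\lambda|m_\lambda|^2\le1$, and shifts $t_\lambda$ with the following property. For every $F\in P_R$ of norm one there are functions $v_\lambda$, each either a tone or $(D,\varepsilon)$-white along $t_\lambda$, such that*

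$$\sum_\lambda\|m_\lambda[F]-v_\lambda\|_2^2\le\varepsilon^2,\qquad\sum_\lambda\|v_\lambda\|_2^2\ge1-\varepsilon .$$

Let $\Omega=\mathbb Z^d\cap B_R$, $M=|\Omega|$, and $K=\lceil A\log M\rceil$, where $A$ is a large constant. Take independent standard complex Gaussians $g_{k\xi}$ and independent uniform $t_k\in\mathbb T^d$, for $1\le k\le K$ and $\xi\in\Omega$. Put

$$G_ka(x)=\sum_{\xi\in\Omega}g_{k\xi}a_\xi e(\langle\xi,x\rangle).$$

Fix $D$ and small $\delta,\rho>0$. If $A$ is large enough, Bernstein's inequality and a union bound show that, with probability tending to one as $M\to\infty$,

$$\Big|\frac1K\sum_k|g_{k\xi}|^2-1\Big|\le\delta,\qquad\Big|\frac1K\sum_ke(j\langle\xi-\xi',t_k\rangle)\Big|\le\delta^3, \tag{4}$$

$$\frac1K\sum_k|g_{k\xi}|^2\,\mathbf 1\{\operatorname{dist}(\langle\xi-\xi',t_k\rangle,\mathbb Z)\le\rho\}\le3\rho \tag{5}$$

for all distinct $\xi,\xi'\in\Omega$ and all $0<j<D$.

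We first treat signals without large Fourier coefficients.

**Lemma 1.** *For all $D,\varepsilon$ there is $\gamma>0$ such that, if $A$ is large enough, the following holds with probability tending to one. Simultaneously for all $a$ with $\|a\|_2=1$ and $\|a\|_\infty\le\gamma$, the indices $k$ for which $G_ka$ is not $(D,\varepsilon)$-white along $t_k$ contribute at most $\varepsilon$ to $K^{-1}\sum_k\|G_ka\|_2^2$.*

*Proof.* **Test functions.** Convergence of second moments, together with convergence of characteristic functions on a countable dense set, implies convergence in the quadratic Wasserstein distance. Hence there are $0<\delta_0<\varepsilon/4$ and a finite family $\mathcal H=-\mathcal H$ of smooth real functions on $\mathbb C^D$ with the following properties. Its members have bounded Hessians and include $0$ and $|z|^2$. Moreover, $v$ is $(D,\varepsilon)$-white along $t$ whenever

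$$\int H\big((v(x+jt))_{j<D}\big)dx-\mathbb EH(\zeta)\le\delta_0\quad\text{for all }H\in\mathcal H. \tag{6}$$

Below, $C$ depends only on $D$ and $\mathcal H$. Take $\delta$ small, and then choose $\gamma$ and $A$ so that

$$\kappa^2:=\gamma+\frac{\log M}K\le\delta^3 .$$

Condition on shifts satisfying (4). Regard $Ga(k,x)=(G_ka(x+jt_k))_{j<D}$ as an element of the real Hilbert space $L^2(\{1,\dots,K\}\times\mathbb T^d;\mathbb C^D)$, with normalized measure.

Round the real and imaginary parts of $a$ toward zero to multiples of $M^{-2}$. Under (4), this changes the left side of (7) below by $o(1)$, so we work with the rounded vector.

The covariance $\Sigma_k(a)$ of $Ga(k,x)$ has entries $\sum_\xi|a_\xi|^2e((j-j')\langle\xi,t_k\rangle)$. Expanding their squared moduli and using (4) gives $K^{-1}\sum_k\|\Sigma_k(a)-I\|^2\le C\delta^3$. Thus $\|\Sigma_k(a)-I\|\le\delta$ apart from at most $C\delta K$ exceptional indices. We will show that

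$$\frac1K\sum_k\Big(\int H_k(Ga(k,x))\,dx-\mathbb EH_k(\zeta)\Big)\le C\delta \tag{7}$$

simultaneously for all $a$ and all choices of $H_k\in\mathcal H$ that vanish at the exceptional indices.

This suffices. Choosing maximizing $H_k$ shows that (6) holds for all but a fraction $C\delta/\delta_0$ of the indices. Each index satisfying (6) has $\|G_ka\|_2^2\ge1-\delta_0$, while the average over all indices is at most $1+\delta$. The others therefore contribute at most $\delta+\delta_0+C\delta/\delta_0\le\varepsilon$.

**Decomposition.** Sort the coordinates of $a$ by decreasing modulus. Divide them into blocks $a^0,\dots,a^J$ of sizes $1,2,4,\dots$, where the last may be shorter. With $\gamma_j=\|a^j\|_\infty\le\min(\gamma,2^{-j/2})$, we have

$$J\le\log_2M,\qquad\sum_j2^j\gamma_j^2\le3,\qquad\sum_j\gamma_j^2\le4\gamma .$$

Put $u_j=Ga^j$ and $s_j=u_0+\dots+u_j$, with $s_{-1}=0$. Let $H^j$ be $H_k$ smoothed by the Gaussian law of covariance

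$$(1+\delta)I-\Sigma_k(a^0+\dots+a^j).$$

We suppress the index $k$ and take $H^j=0$ if $H_k=0$. Define

$$v_j=\nabla H^j(s_{j-1}),\qquad r_j=H^j(s_j)-H^j(s_{j-1})-v_j\cdot u_j,\qquad d_j=v_j-v_{j-1},$$

with $v_{-1}=0$. Write $\mathbb E_j$ for expectation over the Gaussians of block $j$. Then $\mathbb E_jH^j(s_j)=H^{j-1}(s_{j-1})$. Telescoping and summation by parts give

$$\int\big(H^J(s_J)-H^{-1}(0)\big)=\sum_j\Big(\int r_j-\mathbb E_j\int r_j\Big)+\sum_j\langle d_j,u_j+\dots+u_J\rangle . \tag{8}$$

The left side is within $C\delta$ of the left side of (7). Also, $|d_0|\le C$ and $|d_j|\le C(|u_{j-1}|+\|a^j\|_2)$ for $j\ge1$. Thus (4) gives $\sum_j\|d_j\|_2^2\le C$.

**Concentration.** For a function $h$ of a standard Gaussian vector and $p\ge2$, Pisier's inequality [11] states that $\|h-\mathbb Eh\|_p\le C\sqrt p\,\||\nabla h|\|_p$. By Markov's inequality, $|h-\mathbb Eh|$ exceeds $e$ times this bound with probability at most $e^{-p}$.

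We use $p_j=C_1(2^j\log M+K)$ and write $\epsilon_j=\gamma_j\sqrt{p_j/K}$. Then $\sum_j\epsilon_j^2\le C\kappa^2$. Fix the $H_k$ and the positions and values of blocks $0,\dots,j$. Condition on the Gaussians of the blocks before $j$, which determines $d_j$.

The linear map $g\mapsto Gc$ has norm at most $C\|c\|_\infty/\sqrt K$. As a function of the at most $2^jK$ Gaussians $g^j$ of block $j$, the integral $\int r_j$ therefore has gradient at most $C\gamma_j^2|g^j|/K$. Outside probability $e^{-p_j}$,

$$\Big|\int r_j-\mathbb E_j\int r_j\Big|\le C\gamma_j^2K^{-1}\sqrt{p_j(2^jK+p_j)}\le C\epsilon_j(2^{j/2}\gamma_j+\epsilon_j). \tag{9}$$

Next, let $c$ range over the vectors that vanish on the blocks before $j$ and satisfy $\|c\|_2\le1$ and $\|c\|_\infty\le\gamma_j$. Write $\langle d_j,Gc\rangle=\operatorname{Re}\sum_\xi c_\xi Z_\xi$, the sum running over the remaining frequencies. Parseval's identity gives $\mathbb E\sum_\xi|Z_\xi|^2\le C\|d_j\|_2^2/K$. The supremum over $c$ is Lipschitz in the remaining Gaussians, with constant $C\gamma_j\|d_j\|_2/\sqrt K$. Outside probability $e^{-p_j}$,

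$$\sup_c|\langle d_j,Gc\rangle|\le C\|d_j\|_2(K^{-1/2}+\epsilon_j). \tag{10}$$

There are at most $|\mathcal H|^K(9M^5)^{2^{j+1}}$ choices of the data that we fixed. For large $C_1$, (9) and (10) hold for all choices and all $j$ with probability tending to one. By Cauchy–Schwarz, the right side of (8) is then at most $C\kappa$. This proves (7). ∎

*Proof of Proposition 2.* Take $\delta$ small and $I=\lceil\delta^{-2}\rceil$. We construct numbers $1=\gamma_0>\dots>\gamma_I$, independent of $R$, and one filter bank for each $i<I$.

Given $\gamma_i$, put $T=\gamma_i^{-2}$. Choose $\rho$ with $T\rho\le\delta^2$, and an integer $P\ge(\delta\rho)^{-2}$. The functions

$$w_b(\tau)=\frac1P\sum_{j=0}^{P-1}e\big(j(\tau-b/P)\big),\qquad0\le b<P,$$

satisfy $\sum_b|w_b|^2=1$. The indices with $\operatorname{dist}(\tau-b/P,\mathbb Z)>\rho/2$ contribute at most $1/(P\rho^2)\le\delta^2$ to this sum.

The multipliers $w_b(\langle\xi,t\rangle)$ compute the discrete Fourier transform of $P$ consecutive samples along $t$. Choose $\varepsilon'\le\delta^2$ so small that the following holds. If $v$ is $(PD,\varepsilon')$-white along $t$, then each of its $P$ filtered versions is $(D,\varepsilon)$-white along $Pt$ and has squared norm at most $2\|v\|_2^2/P$.

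Apply Lemma 1 with $(PD,\varepsilon')$, and fix a realization that also satisfies (4) and (5). With $\gamma$ from that lemma, set $\gamma_{i+1}=\delta\min(\gamma,\gamma_i)$. The $i$-th bank consists of the multipliers

$$m_{i,k,b}(\xi)=\frac{g_{k\xi}\,w_b(\langle\xi,t_k\rangle)}{\sqrt{(1+\delta)IK}},\qquad\xi\in\Omega,$$

extended by zero, with shifts $Pt_k$. Over all banks, the squared moduli sum to a number in $[1-2\delta,1]$ on $\Omega$.

Let $F$ have coefficients $a$. For bank $i$, call a coefficient *large* if its modulus exceeds $\gamma_i$, *small* if its modulus is at most $\gamma_{i+1}$, and *intermediate* otherwise. There are at most $T$ large coefficients. We obtain the $v_\lambda$ by the following deletions.

1. Delete the intermediate coefficients. Each coefficient is intermediate for at most one $i$.
2. Delete the small part if its norm is below $\delta$. Otherwise Lemma 1 applies to its normalization, and we delete it at the indices $k$ where it is not white.
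3. Delete a large frequency $\xi$ at index $k$ if $\langle\xi,t_k\rangle$ is within $\rho$, modulo one, of $\langle\xi',t_k\rangle$ for another large frequency $\xi'$. This is controlled by (5).
4. Delete a large frequency from channel $(k,b)$ if $\langle\xi,t_k\rangle$ is farther than $\rho/2$ from $b/P$. Each channel now contains at most one large frequency.
5. Delete the small part from the channels that still contain a large frequency. There are at most $2TP\rho$ of these for each $k$.

Each step removes total energy $O(\delta^2)$. What remains in each channel is a tone or a white signal. Taking $\delta$ small completes the proof. ∎

## Appendix C. The critical fractions

We prove part 3 of Theorem 1. A standard complex Gaussian has $\mathbb E|Z|=\sqrt\pi/2$, so $\theta_1=\pi/4$.

For greater depths we use

$$Z(n)=m^{-1/2}\sum_{l=1}^mz_l\,e(\alpha_ln),$$

where the $z_l$ are independent standard complex Gaussians and $1,\alpha_1,\dots,\alpha_m$ are rationally independent. We identify a function of $z$ with the stationary sequence obtained by replacing $z_l$ by $z_le(\alpha_ln)$.

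For $\nu\in\{0,\pm1\}^m$, write $z^\nu=\prod_lz_l^{\nu_l}$, where the exponent $-1$ means complex conjugation. These monomials are orthonormal and have distinct frequencies. A multiplier can therefore act on each of them separately.

The same is true of the monomials $y^\nu$ in any identically distributed nonconstant monomials $y_1,\dots,y_r$ that involve disjoint sets of the $z_l$. We consider two ways of grouping exponents into classes $\mathcal O_j$.

- **(a)** $\mathcal O_j$ consists of the $\nu$ with $j$ entries $+1$ and $j$ entries $-1$. The group $\Gamma$ consists of the permutations.
- **(b)** $\mathcal O_j$ consists of the $\nu$ with $2j$ nonzero entries. The group $\Gamma$ consists of the signed permutations, with signs acting by conjugation.

In each case $\Gamma$ preserves the law of $y$ and is transitive on every class. Put $E_j=|\mathcal O_j|^{-1/2}\sum_{\nu\in\mathcal O_j}y^\nu$.

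**Lemma 2.** *Let $\lambda_1,\dots,\lambda_J\ge0$, and define $\mu_j$ by*

$$\sum_{j\ge0}\mu_jt^j=\exp\sum_{j=1}^J\lambda_j(t^j-1).$$

*Let $X=\sum_{j=0}^J\pm\sqrt{\beta_j}\,E_j$, with $\sum_j\beta_j\le1$. For every $\varepsilon>0$ and all large $r$, some sequence network of depth one satisfies*

$$|||\Phi(X)|||\ge\sum_{j=0}^J\sqrt{\beta_j\mu_j}-\varepsilon .$$

*Proof.* Choose monomials $w_{jl}$ of class $j$, for $1\le j\le J$ and $1\le l\le k$, on pairwise disjoint sets of variables. Let

$$u=c\prod_{j,l}\Big(1+i\sqrt{\lambda_j/(2k)}\,(w_{jl}+\overline{w_{jl}})\Big),$$

with $c>0$ chosen so that $\|u\|_2=1$. The law of large numbers, applied to $\log|u|^2$, gives $|u|\to1$ in probability as $k\to\infty$. Since $\|u\|_2=1$, the convergence holds in $L^2$.

Let $u_j$ be the part of $u$ in class $j$. Then

$$\sum_j\|u_j\|_2^2t^j=\prod_{j=1}^J\Big(\frac{1+\lambda_jt^j/k}{1+\lambda_j/k}\Big)^k,$$

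so $\|u_j\|_2^2\to\mu_j$. Put $Y=\sum_{j\le J}\sqrt{\beta_j}\,u_j/\|u_j\|_2$, omitting any term with $u_j=0$.

Consider the functions $|\Gamma|^{-1/2}\sigma Y$, for $\sigma\in\Gamma$. By transitivity, the squared moduli of their coefficients at $\nu\in\mathcal O_j$ sum to at most $\beta_j/|\mathcal O_j|$. Dividing these coefficients by those of $X$ therefore defines admissible multipliers that produce these functions from $X$. All the $\sigma Y$ have the same law. With root weight zero and leaf weights one, the output norm is

$$\mathbb E|Y|\ge|\mathbb EY\bar u|-\big\||u|-1\big\|_2\longrightarrow\sum_{j\le J}\sqrt{\beta_j\mu_j}. \qquad∎$$

**Two layers.** The expansion of $|Z|$ in the orthonormal Laguerre polynomials $L_j(|Z|^2)$ has squared coefficients

$$p_j=\frac\pi4\binom{1/2}{j}^2 .$$

Moreover, $(-1)^jj!\,L_j(|Z|^2)$ is the Wick product of $j$ copies of $Z$ and $j$ copies of $\bar Z$. When it is expanded in the $z_l$, the terms with a repeated index have squared norm $O_j(1/m)$. Hence $|Z|$ is arbitrarily close in $L^2$ to

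$$X=\sum_{j\le J}\pm\sqrt{p_j}\,E_j \tag{11}$$

if first $J$ and then $m$ are large. Here we use grouping (a), with $y=z$. Lemma 2 with $\lambda_1=1/4$ and all other $\lambda_j=0$ gives

$$\theta_2\ge\frac\pi4e^{-1/4}\Big(1+\frac14+\frac1{32\sqrt2}+\frac1{128\sqrt6}\Big)^2>0.994 .$$

**Three layers.** Let $a^2=\pi/4$, $b^2=1-\pi/4$, and $h(x)=\sqrt{a^2+b^2x^2}$. For a standard real Gaussian $G$, put $d_n=\mathbb Eh^{(n)}(G)$. The squared coefficient of the normalized Hermite polynomial of degree $2j$ in $h(G)$ is $\beta_j=d_{2j}^2/(2j)!$. These numbers sum to one.

**Lemma 3.** *There are $\lambda_j\ge0$ such that $\sum_{j\ge0}\beta_jt^j=\exp\sum_{j\ge1}\lambda_j(t^j-1)$.*

*Proof.* We use the identities

$$\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sv})s^{-3/2}ds,\qquad \mathbb Ee^{-\tau(G+x)^2}=\sqrt{1-w}\,e^{-wx^2/2},$$

where $w=2\tau/(1+2\tau)$. They give

$$d_{2j}=(-1)^{j-1}(2j-1)!!\,M_j\qquad(j\ge1),$$

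where $M_j$ is the $j$-th moment of a positive measure on $(0,1)$.

Put $x_j=|d_{2j+2}/d_{2j}|$ and

$$\varrho_j=\frac{\beta_{j+1}}{\beta_j}=\frac{x_j^2}{(2j+1)(2j+2)} .$$

For $j\ge1$ we have $x_j<2j+1$. In the same range, $\varrho_j=\frac{2j+1}{2j+2}(M_{j+1}/M_j)^2$ is increasing, by Cauchy–Schwarz.

Let $\gamma=\pi/(4-\pi)\in(3.65,3.66)$. Gaussian integration by parts in the equation $(\gamma+x^2)h'=xh$ yields

$$d_{n+3}+(2n+\gamma)d_{n+1}+n(n-2)d_{n-1}=0 .$$

For $n=1,3,5$ this reads

$$\frac1{x_0}=2+\gamma-x_1,\qquad\frac3{x_1}=6+\gamma-x_2,\qquad\frac{15}{x_2}=10+\gamma-x_3 .$$

We obtain successively $1.09<x_2<5$, then $0.35<x_1<0.65$, and then $x_0<0.2$. Hence $\varrho_0<0.02$, $\varrho_1>0.01$, and $\varrho_2>0.03$. Together with monotonicity, this shows that

$$\varrho_l\le\frac{j+1}j\varrho_j\qquad(0\le l<j). \tag{12}$$

Define $\lambda_j$ by $\sum_j\beta_jt^j=\beta_0\exp\sum_j\lambda_jt^j$. Then $j\beta_j=\sum_{i=1}^ji\lambda_i\beta_{j-i}$. Thus $\lambda_1>0$ and

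$$(j+1)\lambda_{j+1}\beta_0=\sum_{i=1}^ji\lambda_i\beta_{j-i}\Big(\frac{j+1}j\varrho_j-\varrho_{j-i}\Big).$$

By (12) and induction, all $\lambda_j$ are nonnegative. Letting $t\uparrow1$ gives $\beta_0=\exp(-\sum_j\lambda_j)$. ∎

We now construct the second layer from (11). For $1\le j\le J$, choose $r$ monomials $y_1,\dots,y_r$ of class $j$ on disjoint sets of the $z_l$, and put

$$S_j=(2r)^{-1/2}\sum_{l=1}^r(y_l+\bar y_l).$$

For each permutation $\sigma$ of the $z_l$, set

$$Y_{j,\sigma}=\Big(\frac{p_j}{b^2\,m!}\Big)^{1/2}\sigma(a+ibS_j).$$

At a monomial of class $j\ge1$, the squared moduli of the coefficients of these functions sum to $p_j/|\mathcal O_j|$. At the constant monomial they sum to at most $a^2=p_0$. Thus an admissible layer produces the signals

$$|Y_{j,\sigma}|=\Big(\frac{p_j}{b^2\,m!}\Big)^{1/2}h(\sigma S_j)$$

from $X$. Their total energy tends to one as $J\to\infty$.

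It remains to extract the energy of $h(S_j)$ with one further layer. As $r\to\infty$, the sum $S_j$ converges to $G$ in law and in all moments. Newton's identities and the law of large numbers also show that its normalized Hermite polynomial of degree $2l$ differs by $o(1)$ in $L^2$ from the normalized elementary symmetric polynomial of degree $2l$ in the summands. The latter is $E_l$ for grouping (b) of the variables $y$.

Hence $h(S_j)$ is arbitrarily close to $\sum_{l\le J'}\pm\sqrt{\beta_l}E_l$ if first $J'$ and then $r$ are large. Apply Lemma 2 with the numbers $\lambda_1,\dots,\lambda_{J'}$ from Lemma 3. Then $\mu_l\ge\beta_l$ for $l\le J'$, so the output norm is arbitrarily close to one.

Choosing $J$, $J'$, $r$, and $m$ in this order, and using nonexpansiveness, proves $\theta_3=1$. ∎

## Appendix D. Proofs of the threshold law and Theorem 2

**Theorem 1, part 1.** Let $\theta<\theta'<\theta_N$. Choose $Z$ and a sequence network whose output energy on $|Z|$ exceeds $\theta'$. We first reduce to finite filters acting on white noise.

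At each node, approximate the vector of child multipliers by a trigonometric polynomial with values in the unit ball. Lusin's theorem and Fejér means allow this in $L^2(\sigma+\delta_0)$, where $\sigma$ is the spectral measure of the signal at that node and $\delta_0$ is the point mass at zero. Give each node the largest admissible weight,

$$c_q=\Big(1-\sum_{q'}|m_{q'}(0)|^2\Big)^{1/2}. \tag{13}$$

By nonexpansiveness, the output energy still exceeds $\theta'$ if the approximations are close enough.

This energy now depends continuously on finitely many covariances of $Z$. We may therefore replace the spectral measure of $Z$ by a Fejér mean. By the Fejér–Riesz theorem, its density is $|w|^2$ for a trigonometric polynomial $w$. For a large integer $P$, the multipliers

$$P^{-1/2}w(\cdot-b/P),\qquad0\le b<P,$$

have squared moduli summing to one. On white noise, each produces a sequence whose modulus has the law of $P^{-1/2}|Z|$. Use them as a first layer, with root weight zero, and attach a copy of the preceding network to each. We obtain a network of depth at most $N$, independent of $R$, whose output energy on white noise exceeds $\theta'$.

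For $t\in\mathbb T^d$, replace each of its multipliers $m$ by $\xi\mapsto m(\langle\xi,t\rangle)$. This gives a periodic network $\Phi_t$. Its first layer turns a tone into constants without loss, so by (13) it retains all the energy of every tone.

Its filters are finite combinations of translations by multiples of $t$. Hence

$$\Phi_t(v)=\int\Theta\big((v(x+jt))_{j<D}\big)dx$$

for some $D$ and some Lipschitz, positively homogeneous map $\Theta$, both independent of $t$ and $R$. If $v$ is $(D,\varepsilon)$-white along $t$, it follows that $|||\Phi_t(v)|||\ge(\sqrt{\theta'}-C\varepsilon)\|v\|_2$.

With the multipliers of Proposition 2, define

$$\Phi(F)=\big(\Phi_{t_\lambda}(m_\lambda[F])\big)_\lambda .$$

Each $m_\lambda$ merges with the first layer of $\Phi_{t_\lambda}$. Thus $\Phi$ has depth at most $N$ and size $O(\log R)$. By Proposition 2 and nonexpansiveness,

$$|||\Phi(F)|||\ge(\sqrt{\theta'}-C\varepsilon)\|F\|_2\qquad(F\in P_R).$$

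Take $\varepsilon$ small and apply Proposition 1(b). ∎

**Theorem 1, part 2.** One multiplier for each frequency retains all the energy on $P_R$. Proposition 1(b) gives the upper bound.

Conversely, suppose that a periodic network of size $n$ and depth at most $N$ retains $\theta$ on $P_R$. Apply it to $F=\sum_{\xi\in\Omega}g_\xi e(\langle\xi,x\rangle)$, with independent standard complex Gaussians $g_\xi$. The root contributes at most one to the expected output energy. Every other output is, up to a fixed phase, a real 1-Lipschitz function of $g$. Its variance is at most $1/2$ by the Gaussian Poincaré inequality.

Sample all the signals at the points $jt$, $j\in\mathbb Z$, where $\xi\mapsto\langle\xi,t\rangle\bmod1$ is injective. Each subtree starting on the first level becomes a sequence network applied to the modulus of a stationary complex Gaussian sequence. The variances of these sequences sum to at most $M=|\Omega|$. Definition 3 therefore gives

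$$\theta M\le\mathbb E|||\Phi(F)|||^2\le\theta_NM+1+n/2 .$$

Since $M\asymp R^d$, Proposition 1(a) finishes the proof. ∎

**Theorem 2.** Use Proposition 2 with $D=1$ as the first layer. In each later layer use the single multiplier equal to $1$ at zero and $i$ elsewhere. Take outputs only at the leaves. On a nonnegative signal, each later layer acts by

$$X_{n+1}=\sqrt{\mu_n^2+(X_n-\mu_n)^2},\qquad\mu_n=\mathbb EX_n .$$

This map fixes constants, preserves the $L^2$-norm, and is nonexpansive on any probability space. It therefore suffices to treat $X_1=|\zeta|$, with $\zeta$ a standard complex Gaussian.

A direct computation gives $\mathbb EX_2^4=2+\pi/2-\pi^2/4$. Hölder's inequality then gives $\mu_2^2\ge1/\mathbb EX_2^4>0.906$. More generally,

$$\mathbb EX_n^4-\mathbb EX_{n+1}^4=4\mu_n\,\mathbb E\big[X_n(X_n-\mu_n)^2\big].$$

For $n\ge2$ we have $X_n\ge\mu_1$, so the right side is at least $4\mu_1^2(1-\mu_n^2)$. Thus $\mu_n\to1$.

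Apply Proposition 1(b), with some slack in $\theta$, and multiply all atoms by $1-\delta$ for small $\delta$. In each layer, the left side $S$ of the inequality in (2) is now smooth and bounded away from one. Add unused atoms with transforms $\chi_j\sqrt{1-S}$, where $\chi_j\in C_c^\infty$ and $\sum_j\chi_j^2=1$. This completes the layer to a Parseval frame. ∎

## Appendix E. Proof of the logarithmic lower bounds

We prove part 4 of Theorem 1. For a small network we find an input that stays concentrated on a small set until the last layer. A sum of many copies of it then limits that layer to the fraction $\pi/4$.

We need two counting facts. Let $E$ have density $\alpha$ in a product of $r$ copies of an interval of $L$ integers.

- **Boxes.** For independent uniform $x,x'$, the box $\prod_i\{x_i,x_i'\}$ lies in $E$ with probability at least $\alpha^{2^r}$. This follows from $r$ applications of Cauchy–Schwarz.
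- **Progressions.** A product of $r$ independent uniform three-term progressions in the interval, trivial ones included, lies in $E$ with probability at least $\exp(-C_r\log^{C_r}(2/\alpha))$. For $r=1$ this is the counting form of the Kelley–Meka theorem [12]. For general $r$, apply it one coordinate at a time, using that a fraction at least $\alpha/2$ of the fibers have density at least $\alpha/2$.

**Lemma 4.** *For every $\varepsilon>0$ there is a finite set $\mathcal J\subset\mathbb N$ such that independent copies $Y_j$ of any centered complex random variable $Y\in L^2$ satisfy*

$$\frac1{|\mathcal J|}\sum_{J\in\mathcal J}\frac1J\Big(\mathbb E\Big|\sum_{j\le J}Y_j\Big|\Big)^2\le\Big(\frac\pi4+\varepsilon\Big)\mathbb E|Y|^2 .$$

*Proof.* Normalize $\mathbb E|Y|^2=1$ and take $\mathcal J=\{h^{4l}:1\le l\le h\}$, with $h$ a large integer. For each $J$, split $Y$ at the moduli $\sqrt J/h$ and $h\sqrt J$, and center the three parts. We bound their contributions to $J^{-1/2}\mathbb E|\sum_jY_j|$.

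The large part contributes at most $2/h$. The middle part contributes at most its $L^2$-norm. The middle ranges are disjoint, so the squares of these norms average to at most $1/h$.

By Lindeberg's theorem, the small part contributes at most $\mathbb E|V|+o(1)$ as $h\to\infty$, uniformly in $Y$ and $J$. Here $V$ is a centered Gaussian vector in the plane with $\mathbb E|V|^2\le1$. The mean $\mathbb E|V|$ is a concave symmetric function of the two eigenvalues of the covariance, so it is at most $\sqrt\pi/2$. ∎

Fix $N\in\{2,3\}$ and $\theta>\pi/4$. By Proposition 1(a), consider a periodic network of size $n$ and depth at most $N$ that retains $\theta$ on $P_R$. Restricting to functions of one coordinate, assume $d=1$.

Choose $\varepsilon<\theta-\pi/4$ and take $\mathcal J$ from Lemma 4, with maximum $J_*$. We next choose a small $\eta$, and then large integers $r,D,D'$, in this order. They will depend only on $\theta$.

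**Step 1: rounding the multipliers.** At a node with $l$ children, round the vector of child multipliers to an $\eta$-net of the unit ball of $\mathbb C^l$. The signals on level $\ell$ change by at most $\ell\eta\|F\|_2$. The vector $m(\xi)$ of all rounded multipliers takes at most $(3/\eta)^{2n}$ values. From now on $U$ refers to the rounded network. Since $|c_q|\le1$,

$$\Big(\sum_q\Big|\int U[q]F\Big|^2\Big)^{1/2}\ge(\sqrt\theta-6\eta)\|F\|_2\qquad(F\in P_R). \tag{14}$$

**Step 2: choosing frequencies.** Define a polynomial $G$ on $\mathbb T^k$, normalized in $L^2$, by

$$G(y)=c\prod_{i=1}^r(1+e(y_i))\qquad(N=2,\ k=r),$$

$$G(y)=c\prod_{i=1}^r(2+\cos2\pi y_i+\cos2\pi y_{r+i})\qquad(N=3,\ k=2r).$$

Put $L=\lfloor R/(2r)\rfloor$. Write $\Lambda=n$ if $N=2$, and $\Lambda=n^{C_r}$ if $N=3$. We claim that there are an integer $z$ and a set $\mathcal A\subset\{-L,\dots,L\}^k$, of density at least $e^{-C\Lambda}$, such that for $a\in\mathcal A$ and $\nu$ in the spectrum of $G$:

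- **(P1)** $1\le z+\langle\nu,a\rangle\le rL$ and $m(z+\langle\nu,a\rangle)=m(z)$.
- **(P2)** If $N=3$, then $m(\langle\nu,a\rangle)$ depends only on $(\nu_i+\nu_{r+i})_{i\le r}$.

To see this, let $E\subset\{1,\dots,L\}^r$ be the largest level set of $x\mapsto m(\sum_ix_i)$. Its density is at least $e^{-Cn}$.

For $N=2$, count the boxes in $E$ and fix a corner $x$ that occurs most often. Set $z=\sum_ix_i$, and let $\mathcal A$ consist of the corresponding differences $x'-x$.

For $N=3$, count the products $\prod_i\{x_i-a_i,x_i,x_i+a_i\}$ in $E$. Fix a center $x$ that occurs most often and set $z=\sum_ix_i$. Among its difference vectors $a$, keep a largest subset on which $(m(\langle s,a\rangle))_{s\in\{0,\pm1\}^r}$ is constant. Let $\mathcal A$ consist of the pairs that span a box in this subset. This proves the claim.

After a further pigeonholing, we may assume that $m(\langle\nu,a\rangle)$ is independent of $a\in\mathcal A$ whenever $\|\nu\|_\infty\le D$. The density remains at least $e^{-C\Lambda}$.

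Draw $a^1,\dots,a^{J_*}$ independently from $\mathcal A$. The probability of a nontrivial integer relation among their coordinates, with coefficients bounded by $D'$, is at most

$$(2D'+1)^{kJ_*}e^{C\Lambda}/L .$$

Suppose, for a contradiction, that $\Lambda\le c\log R$, with $c$ small and $R$ large. Then we can choose these vectors without any such relation.

For uniform $x\in\mathbb T$, the points $y^j=a^jx$ now have the same joint Fourier coefficients, up to degree $D'$, as independent uniform points of $\mathbb T^k$. On any prescribed compact family of continuous test functions, the two expectations agree to arbitrary accuracy once $D'$ is large. We use this only for homogeneous expressions in polynomials of bounded degree. The errors are therefore relative to the norms of those polynomials, and $D'$ does not depend on $n$.

**Step 3: the first $N-1$ layers.** For $J\in\mathcal J$, take

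$$F(x)=J^{-1/2}e(zx)\sum_{j\le J}G(y^j).$$

By (P1), $F\in P_R$ has mean zero and is an eigenfunction of every first-layer filter. For large $r$ we have $\|G\|_1\le\eta$, and then $1\le\|F\|_2\le2$.

When $N=3$, the polynomial $G$ is nonnegative. The first modulus then removes only the carrier $e(zx)$ and a constant phase, and the means on level one have norm at most $\sqrt J\eta$.

In both cases, the signals on level $N-1$ are

$$U[q]F=J^{-1/2}\Big|\sum_{j\le J}W_q(y^j)\Big|,$$

where the $W_q$ have spectrum in $\{0,\pm1\}^k$ and do not depend on $J$. For large $r$,

$$\sum_q\|W_q\|_2^2\le1,\qquad\sum_q\|W_q\|_1^2\le\eta^2 . \tag{15}$$

For $N=2$ this follows from $W_q=m_q(z)G$.

For $N=3$, write $(e(y_i)+e(y_{r+i}))/2=\rho_ie(\varphi_i)$. The phases are uniform and independent of the amplitudes, and $G$ is proportional to $\prod_i(1+\rho_i\cos2\pi\varphi_i)$. By (P2), the second-layer filters act as multipliers in $\varphi$ alone. Hence

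$$\sum_q\mathbb E_\varphi|W_q|^2\le\prod_{i=1}^r\frac{1+\rho_i^2/2}{5/4}.$$

By Cauchy–Schwarz and Minkowski's inequality,

$$\Big(\sum_q\|W_q\|_1^2\Big)^{1/2}\le\Bigg(\mathbb E\sqrt{\frac{1+\rho_1^2/2}{5/4}}\Bigg)^r .$$

The quantity under the square root is nonconstant and has mean one. The right side thus tends to zero, proving (15).

**Step 4: the last layer.** Let $V_q$ be the Fejér mean of degree $D$ of $|W_q|-\|W_q\|_1$. By compactness, we can choose $D$ so that the uniform approximation error is at most $\eta\|W_q\|_2$ for every $q$. For independent uniform $y^j$,

$$\mathbb E\Big(\sum_j|W_q(y^j)|-\Big|\sum_jW_q(y^j)\Big|\Big)^2\le2\sum_{j\ne j'}\mathbb E|W_q(y^j)W_q(y^{j'})|\le2J^2\|W_q\|_1^2 .$$

Together with (15) and Step 2, this shows that the signals on level $N-1$ are within total distance $C_0\sqrt J\eta$ of the mean-zero signals $J^{-1/2}\sum_jV_q(y^j)$. Here and below, $C_0$ is an absolute constant.

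The last filters map these signals to $J^{-1/2}\sum_jY_{q'}(y^j)$. The $Y_{q'}$ are mean-zero polynomials of degree at most $D$, independent of $J$, with $\sum_{q'}\|Y_{q'}\|_2^2\le1$. Using Step 2 once more, (14) gives

$$\sqrt\theta\le\Big(\sum_{q'}\frac1J\Big(\mathbb E\Big|\sum_{j\le J}Y_{q'}(y^j)\Big|\Big)^2\Big)^{1/2}+C_0\sqrt{J_*}\,\eta ,$$

where the $y^j$ are now independent.

By Lemma 4, the first term is at most $\sqrt{\pi/4+\varepsilon}$ for some $J\in\mathcal J$. This is a contradiction if $\eta$ was chosen small enough. Hence $\Lambda\ge c\log R$, which proves the bounds for $n_2$ and $n_3$.

Finally, consider depth one and any $\theta>0$. Suppose that $n\le c\log R$. Use the frequencies constructed for $N=2$, with $J=1$. The input $F=e(zx)G(a^1x)$ has norm one and mean zero, and it is an eigenfunction of all the rounded filters. For large $r$ and $D'$, the left side of (14) is at most $\|F\|_1\le2\eta$. This is impossible when $8\eta<\sqrt\theta$. The proof of Theorem 1 is complete. ∎

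## References

[1] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[2] T. Wiatowski and H. Bölcskei, "Deep convolutional neural networks based on semi-discrete frames," *Proc. IEEE ISIT*, 2015.

[3] J. Bruna and S. Mallat, "Invariant scattering convolution networks," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[4] T. Wiatowski, P. Grohs, and H. Bölcskei, "Energy propagation in deep convolutional neural networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] T. Wiatowski, P. Grohs, and H. Bölcskei, "Topology reduction in deep convolutional feature extraction networks," arXiv:1707.02711, 2017.

[6] I. Waldspurger, "Exponential decay of scattering coefficients," arXiv:1605.07464, 2016.

[7] W. Czaja and W. Li, "Analysis of time-frequency scattering transforms," *Appl. Comput. Harmon. Anal.*, vol. 47, 2019.

[8] H. Führ and M. Getter, "Energy propagation in scattering convolution networks can be arbitrarily slow," arXiv:2406.05121, 2024.

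[9] M. Getter, "Universal admissibility for scattering transforms," arXiv:2608.18064, 2026.

[10] Y. Cherapanamjeri and J. Nelson, "Uniform approximations for randomized Hadamard transforms with applications," *Proc. STOC*, 2022.

[11] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.

[12] Z. Kelley and R. Meka, "Strong bounds for 3-progressions," *Proc. FOCS*, 2023.

[13] F. W. Steutel and K. van Harn, *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, 2004.

[14] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

[15] E. H. Armstrong, "A method of reducing disturbances in radio signaling by a system of frequency modulation," *Proc. IRE*, vol. 24, 1936.

[16] K. de Leeuw, "On $L_p$ multipliers," *Ann. of Math.*, vol. 81, 1965.
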